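# How many examples replace a counterexample? A tight trade-off for unions of a fixed number of formal concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterexamples are the standard defence against accidental formal concepts, but they are often scarce. We determine how far additional positive examples can replace them, for the best possible learning method and in the worst case over distributions. Let the target property have a fixed number $r$ of causes, and let every positive example have at most $w$ attributes. We require expected error at most $\alpha$ on positive objects and at most $\beta$ on negative ones, where $\alpha,\beta\le 1/4$. Given $m$ counterexamples with $1+\beta m\le c_r w$, the necessary and sufficient number of positive examples is

$$\Theta_r\!\left(\frac{w^r}{\alpha\,(1+\beta m)^{r-1}}\right),$$

however large the set of attributes is. In terms of the total number of attributes, we also find the tolerable level of wrong labels among the examples, and the trade-off for every fixed Boolean combination of causes. The upper bound comes from a new variant of the halving algorithm.

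**Keywords:** formal concept, counterexample, overfitting, sample complexity, DNF, mistake bound

## 1 Introduction

Formal Concept Analysis (FCA) [7] becomes a learning method when common parts of positive examples are treated as possible causes of a target property [6, 11]. Some common parts are accidental. Vinogradov [15] showed that in a Bernoulli context such concepts survive, with non-vanishing probability, a lower bound on the extent or a test against a moderate number of counterexamples.

His result leaves three questions:

- Is the failure due to these two filters, or to a lack of information in the data?
- How many counterexamples does the best possible method need?
- Can missing counterexamples be replaced by positive examples, and at what rate?

A small example shows why such a replacement is possible. Four failed servers are described by the attributes $f_1$ = *old firmware*, $f_2$ = *high load*, $f_3$ = *hot room*, $f_4$ = *dusty fan*:

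| | $f_1$ | $f_2$ | $f_3$ | $f_4$ |
|---|---|---|---|---|
| $o_1$ | 1 | 1 | 1 | 0 |
| $o_2$ | 1 | 1 | 0 | 1 |
| $o_3$ | 1 | 0 | 1 | 1 |
| $o_4$ | 0 | 1 | 1 | 1 |

Let the real causes be $\{f_1,f_2\}$ and $\{f_3,f_4\}$. The accidental intents $\{f_1,f_3\}$ and $\{f_2,f_4\}$ explain the table equally well. A working server with attributes $\{f_1,f_3\}$ would refute this explanation. A fifth *failed* server with attributes $\{f_1,f_2\}$ would refute it too, because it contains neither intent. The fifth server deletes no single concept, but it shows that these two cannot be the only causes.

Suppose there are $r$ causes, $n$ attributes, $k$ examples and $m$ counterexamples. Fix $r$ and the error rates. Two extreme cases are classical: $k=O(n^r)$ suffices for $m=0$ [14], and $k=O(n)$ suffices for $m$ of order $n$ (see [12]). Between them, the usual counting argument needs superpolynomially many examples whenever $m=o(n/\log n)$.

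Our main result (Theorem 1) closes this gap. For $m$ up to a small multiple of $n$, the boundary of learnability is

$$k\cdot(1+m)^{r-1}\asymp n^r,$$

with no logarithmic factors. For instance, two causes and $\sqrt n$ counterexamples require $\Theta(n^{3/2})$ examples. The theorem also gives the exact order of dependence on the error rates. It replaces $n$ by the largest number $w$ of attributes of one positive example.

Two further theorems, stated for $n$ attributes, describe the scope of this law. It holds for every fixed non-constant monotone combination of causes, with an explicit exponent, and it becomes exponential for every non-monotone one (Theorem 2). If a fraction $\eta$ of the examples is wrongly labelled, the exchange works down to order $n\eta^{1/r}$ counterexamples and no further (Theorem 3).

Our learner predicts the property but does not identify the causes. Its running time is exponential in the number of counterexamples, for fixed error rates. The lower bounds apply to all learners.

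## 2 Basic definitions and facts of FCA

A **context** is a triple $(G,M,I)$ with finite sets $G$ of objects and $M$ of attributes, and $I\subseteq G\times M$. For $A\subseteq G$, let $A'$ be the set of attributes shared by all objects of $A$. For $B\subseteq M$, let $B'$ be the set of objects having all attributes of $B$. A **concept** is a pair $(A,B)$ with $A'=B$ and $B'=A$. Its **extent** is $A$ and its **intent** is $B$. Every set $B'$ is an extent [7].

We identify an object with its set of attributes $x\subseteq M$, and write $[r]=\{1,\dots,r\}$. A tuple $T=(T_1,\dots,T_r)$ of subsets of $M$, called **causes**, defines the target property

$$f_T(x)=1\iff T_i\subseteq x\ \text{ for some } i.$$

In every context the positive objects form the union $T_1'\cup\dots\cup T_r'$ of $r$ extents. Equivalently, $f_T$ is a monotone $r$-term DNF. A classifier $h:2^M\to\{0,1\}$ **accepts** $x$ if $h(x)=1$ and **rejects** it otherwise.

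The **standard rule** forms the concepts of the context of positive examples. It deletes those whose extent is smaller than a chosen positive bound, and those whose intent is included in a counterexample. It accepts the objects that contain a remaining intent.

An **online algorithm** receives objects one at a time. It deterministically accepts or rejects each object and then learns its label. We denote its numbers of false acceptances and false rejections by $\mathrm{FA}$ and $\mathrm{FR}$.

## 3 Probabilistic model for learning with few counterexamples

Attributes may depend on each other in any way. Throughout,

$$0<\alpha,\beta\le \tfrac14,\qquad b=\beta m .$$

**Definition 1.** *A task is a pair $(P,Q)$ of distributions on $2^M$. A learner receives $k$ examples from $P$ and $m$ counterexamples from $Q$, all independent. It outputs a classifier $h$, possibly using randomness. It is accurate on the task if*

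$$\mathbf E\,P(h=0)\le\alpha\quad\text{and}\quad \mathbf E\,Q(h=1)\le\beta .$$

*The task is exact for $f$ if $P(f=1)=Q(f=0)=1$.*

For a family $\mathcal T$ of tasks, let $k^*(\mathcal T)$ be the least $k$ for which one learner is accurate on all of $\mathcal T$. It depends on $m,\alpha,\beta$. The learner knows the family and these parameters.

Our main family is $\mathcal U(r,w)$. It consists of the tasks that are exact for some $f_T$ with $r$ causes and satisfy $P(|x|\le w)=1$. Counterexamples may have any size.

We first observe that extra examples do not rescue the standard rule.

**Proposition 1.** *Let $n=|M|$ be even and $m\le n/8$. There is a task in $\mathcal U(2,n)$ on which the standard rule has $P(h=0)>1/8$ or $Q(h=1)\ge1/4$, for every $k$, every sample and every bound on the extent.*

*Proof.* Split $M$ into halves $T_1,T_2$. Let $P$ be uniform on the objects $M\setminus\{j\}$. Let $Q$ be uniform on the objects $M\setminus\{i,j\}$ with $i\in T_1$, $j\in T_2$. Let $V$ be the set of $j$ such that $M\setminus\{j\}$ was drawn. The intents with non-empty extent are the sets $M\setminus Z$ with $\emptyset\ne Z\subseteq V$.

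Suppose $P(h=0)\le1/8$. Then $|V|\ge 7n/8$, and some $M\setminus Z$ passes both filters. Each half contains at least $n/2-n/8-m\ge n/4$ attributes of $V$ that occur in all drawn counterexamples. Add all these attributes to $Z$. The new intent still passes both filters. It is contained in at least $(n/4)^2$ of the $(n/2)^2$ objects supporting $Q$. □

Upper bounds will be obtained from online algorithms by a two-sample form of the leave-one-out conversion [9].

**Lemma 1.** *Run an online algorithm on $k$ draws from $P$, labelled positive, and $m$ draws from $Q$, labelled negative, in uniformly random order. Write $\mathbf E_{k,m}$ for expectation over this run. There is a learner with*

$$\mathbf E\,P(h=0)=\frac{\mathbf E_{k+1,m}\mathrm{FR}}{k+1},\qquad \mathbf E\,Q(h=1)=\frac{\mathbf E_{k,m+1}\mathrm{FA}}{m+1}.$$

*In particular, if $\mathrm{FA}\le b$ and $\mathrm{FR}\le K$ in all runs, then $k=\lfloor K/\alpha\rfloor$ examples suffice.*

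*Proof.* Arrange the sample and one marker in uniformly random order. Run the algorithm on the objects before the marker, and let $h(x)$ be its answer if $x$ came next.

Replace the marker by a fresh draw from $P$. This gives a random run with $k+1$ positive objects, of which the marked one is a uniform choice. The first formula follows, and the second is symmetric. □

Lower bounds will come from the following configuration.

**Definition 2.** *Let $q\ge2$. For $u:[r]\times[d]\to[q]$ and $g\in[d]^r$, put $u(g)=(u(1,g_1),\dots,u(r,g_r))$. An $(r,d,q)$-grid consists of functions $f_u$, one for each $u$, and objects $x^+$, $x^-$, $x(g,v)$, where $g\in[d]^r$ and $v\in[q]^r$, such that*

$$f_u(x^+)=1,\qquad f_u(x^-)=0,\qquad f_u(x(g,v))=0\iff v=u(g).$$

Given a grid, we define three distributions. In each of them $g$ is uniform.

- $Q_u$ gives $x(g,u(g))$ with probability $4\beta$, and $x^-$ otherwise.
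- $P_u$ gives $x(g,v)$, with $v$ uniform in $[q]^r\setminus\{u(g)\}$, with probability $4\alpha$, and $x^+$ otherwise.
- $P^*$ is defined like $P_u$, but with $v$ uniform in all of $[q]^r$.

The task $(P_u,Q_u)$ is exact for $f_u$, while $P^*(f_u=0)=4\alpha q^{-r}$. Padding with an uninformative object is a device from [5].

**Lemma 2.** *(a) A learner accurate on all tasks $(P_u,Q_u)$ satisfies*

$$b+\frac{\alpha k}{q^r-1}\ge\frac d{8r}.$$

*(b) A learner accurate on all tasks $(P^*,Q_u)$ satisfies $b\ge d/(8r)$.*

*Proof.* (a) Choose $u$ and $g$ uniformly and independently. Obtain $\tilde u$ from $u$ by replacing the $r$ entries $u(g)$ with a uniformly chosen different tuple. Put $x=x(g,u(g))$.

Given $u$, the object $x$ follows the component of $Q_u$ of weight $4\beta$. The triples $(u,\tilde u,g)$ and $(\tilde u,u,g)$ have the same law. So, given $\tilde u$, the object $x$ follows the component of $P_{\tilde u}$ of weight $4\alpha$.

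Let $h$ and $\tilde h$ be trained on the tasks of $u$ and $\tilde u$. Accuracy gives $\mathbf P(h(x)=1)\le1/4$ and $\mathbf P(\tilde h(x)=0)\le1/4$. Hence $\mathbf P(h\ne\tilde h)\ge1/2$, however the two runs are coupled given $(u,\tilde u,g)$.

For $e\in[d]^r$, the tuples $u(e)$ and $\tilde u(e)$ differ only if $e_i=g_i$ for some $i$. This holds for at most a fraction $r/d$ of all $e$. Therefore the total variation distances satisfy

$$d_{TV}(Q_u,Q_{\tilde u})\le\frac{4\beta r}{d},\qquad d_{TV}(P_u,P_{\tilde u})\le\frac{4\alpha r}{d\,(q^r-1)}.$$

Couple each draw optimally and use the same internal randomness. Then

$$\frac12\le\frac{4r}{d}\left(\beta m+\frac{\alpha k}{q^r-1}\right).$$

(b) Choose the replacing tuple uniformly from all of $[q]^r$. The same argument applies, and now the positive samples can be taken equal. □

## 4 Main result

The halving algorithm counts the explanations that agree with the data. There are $2^{rn}$ explanations, so this count can be halved $rn$ times, which is too many when counterexamples are scarce.

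We measure instead the probability that a sparse random set *can be extended* to an explanation that agrees with the data. The empty set can always be extended, so this probability can be halved only a few times. The point to prove is that a false rejection also reduces it noticeably.

Let $U$ be a set of size $N$, let $0<\tau\le1/2$, and put $\mu(X)=\tau^{|X|}(1-\tau)^{N-|X|}$ for $X\subseteq U$. For a weight function $\lambda:2^U\to[0,\infty)$ define

$$\hat\lambda(X)=\max_{S\supseteq X}\lambda(S),\qquad \|\lambda\|=\sum_{X\subseteq U}\mu(X)\,\hat\lambda(X).$$

The functional $\|\cdot\|$ is positively homogeneous and subadditive, and $\|1\|=1$. The term $X=\emptyset$ gives

$$\|\lambda\|\ge(1-\tau)^N\max_S\lambda(S).\tag{1}$$

Call a family $\mathcal E\subseteq2^U$ **$r$-generated** if it is closed under supersets and each of its minimal members has at most $r$ elements.

**Lemma 3.** *If $\mathcal E$ is $r$-generated and $0\le\gamma\le1$, then*

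$$\|\lambda\cdot(1-\gamma\mathbf 1_{\mathcal E})\|\le\|\lambda\|-\gamma\tau^r\,\|\lambda\mathbf 1_{\mathcal E}\|.$$

*Proof.* If $Y\in\mathcal E$, then all supersets of $Y$ lie in $\mathcal E$. So the change of weights multiplies $\hat\lambda(Y)$ by $1-\gamma$. The other values of $\hat\lambda$ do not increase. With $\nu=\lambda\mathbf 1_{\mathcal E}$, it remains to prove

$$\sum_X\mu(X)\hat\nu(X)\le\tau^{-r}\sum_{Y\in\mathcal E}\mu(Y)\hat\lambda(Y).\tag{2}$$

For each $X$ with $\hat\nu(X)>0$, choose $S\in\mathcal E$ with $S\supseteq X$ and $\lambda(S)=\hat\nu(X)$. Let $Y(X)$ be minimal among the sets $Y\in\mathcal E$ with $X\subseteq Y\subseteq S$. Then $\hat\nu(X)\le\hat\lambda(Y(X))$.

For $Y\in\mathcal E$, let $D(Y)=\{z\in Y: Y\setminus\{z\}\notin\mathcal E\}$. This set lies in every minimal member of $\mathcal E$ contained in $Y$, so $|D(Y)|\le r$. If $Y(X)=Y$, then $Y\setminus X\subseteq D(Y)$ by minimality. Hence

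$$\sum_{X:\,Y(X)=Y}\mu(X)\le\mu(Y)\sum_{D\subseteq D(Y)}\left(\frac{1-\tau}{\tau}\right)^{|D|}=\mu(Y)\,\tau^{-|D(Y)|}\le\mu(Y)\,\tau^{-r}.$$

Grouping the left side of (2) by $Y(X)$ proves (2). □

Let $\Sigma$ be a finite non-empty set. An **expert** is a pair $(\sigma,S)$ with $\sigma\in\Sigma$ and $S\subseteq U$. In each round the algorithm is shown $r$-generated families $\mathcal E_\sigma$, $\sigma\in\Sigma$, which may depend on the current object and on the past. The expert $(\sigma,S)$ rejects if and only if $S\in\mathcal E_\sigma$.

For a given expert, let $\mathrm{fa}$ count the rounds in which both it and the algorithm falsely accept. Define $\mathrm{fr}$ likewise for false rejections.

**Lemma 4.** *For $0<\tau,\gamma\le1/2$ there is an online algorithm such that, at every moment and for every expert,*

$$\mathrm{FA}+\gamma\tau^r\,\mathrm{FR}\le 8\,(\ln|\Sigma|+\tau N+\gamma\,\mathrm{fr}+\mathrm{fa}).\tag{3}$$

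*In particular, let $0\le t<N$ be an integer, and take $\gamma=1/2$, $\tau=(t+1)/(16N)$. If some expert has $\mathrm{fa}=0$ and $16(\ln|\Sigma|+\mathrm{fr})\le t$, then*

$$\mathrm{FA}\le t,\qquad \mathrm{FR}\le\frac{2\,(16N)^r}{(t+1)^{r-1}}.\tag{4}$$

*Proof.* Keep weights $\lambda_\sigma(S)$, initially equal to $1$. In each round put

$$W=\sum_\sigma\|\lambda_\sigma\|,\qquad W^-=\sum_\sigma\|\lambda_\sigma\mathbf 1_{\mathcal E_\sigma}\|.$$

Use any rule that accepts only if $W^-\le W/2$ and rejects only if $W^-\ge W/4$. Change the weights only after a mistake.

- After a false acceptance, halve the weights of the accepting experts. The new weights are $(\lambda_\sigma+\lambda_\sigma\mathbf 1_{\mathcal E_\sigma})/2$. So $W$ becomes at most $(W+W^-)/2\le 3W/4\le e^{-1/4}W$.
- After a false rejection, multiply the weights of the rejecting experts by $1-\gamma$. By Lemma 3, $W$ becomes at most $W-\gamma\tau^rW^-\le e^{-\gamma\tau^r/4}W$.

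Initially $W=|\Sigma|$. By (1), at every moment

$$W\ge(1-\tau)^N(1-\gamma)^{\mathrm{fr}}\,2^{-\mathrm{fa}}\ge\exp(-2\tau N-2\gamma\,\mathrm{fr}-\mathrm{fa}).$$

Taking logarithms gives (3). Under the further assumptions, the right side of (3) is at most $t/2+(t+1)/2<t+1$. This gives (4). □

For $n$ attributes we could now take $U=[r]\times M$. The next lemma removes the dependence on $|M|$.

**Lemma 5.** *Fix $r\ge1$. For all integers $0\le t<w$ there is an online algorithm with*

$$\mathrm{FA}\le t,\qquad \mathrm{FR}=O_r\!\left(\frac{w^r}{(1+t)^{r-1}}\right)$$

*on every sequence that is labelled by some $f_T$ with $r$ causes and whose positive objects have at most $w$ attributes.*

*Proof.* Order $M$ linearly, and let $U=[r]\times[w]$, $N=rw$. Suppose we are given objects $y_1,\dots,y_r$ of size at most $w$, called **seeds**. Then $S\subseteq U$ encodes the causes

$$T_i(S)=\{\text{the $j$-th attribute of }y_i:\ (i,j)\in S,\ j\le|y_i|\}.$$

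For any object $x$, the family of those $S$ for which no $T_i(S)$ is contained in $x$ is $r$-generated, since one missing attribute per cause certifies membership. This remains true if only some seeds are defined and the other causes are ignored. We need to find seeds that contain the real causes.

Put $K=2(16rw)^r$ and $t_1=16r\,(\ln(K+2)+1)=O_r(\ln 2w)$.

*Case 1: $t\ge t_1$.* Run Lemma 4 with the parameters of (4) and $\Sigma=[K+2]^r$. The $i$-th seed of $\sigma$ is the object of the $\sigma_i$-th false rejection. It is undefined until that rejection has occurred.

Consider any initial part of the run with at most $K+1$ false rejections, and number these rejections in order. Let $\sigma_i$ be the number of the first one whose object contains $T_i$, or $K+2$ if there is none. Let $S$ encode $T_i$ inside each seed so obtained.

The expert $(\sigma,S)$ accepts only positive objects, so $\mathrm{fa}=0$. It shares a false rejection with the algorithm only at the numbers $\sigma_i$, so $\mathrm{fr}\le r$. Thus (4) applies. It gives $\mathrm{FR}\le K$, so a $(K+1)$-st false rejection never occurs. Hence (4) holds for the whole run.

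*Case 2: $t<t_1$.* Here $(1+t)^{r-1}=O_r(w)$. Put $\theta=\lfloor e^{(t-1)/16}\rfloor$. We begin with a preliminary stage, which lasts until the first false acceptance.

Keep a set of **open** sequences of attributes. Initially only the empty sequence is open. An object **misses** a sequence if it contains none of its terms. Reject an object if it misses an open sequence of length less than $r$, or more than $\theta$ open sequences of length $r$. Otherwise accept it.

After a false rejection of $y$, close every open sequence that $y$ misses. For each such sequence of length less than $r$, record $y$ as its seed and open all its extensions by one attribute of $y$.

Each sequence is opened at most once, and at most $w^j$ sequences of length $j$ are ever opened. So the number of false rejections in this stage is at most

$$r\,w^{r-1}+\frac{w^r}{\theta+1}=O_r\!\left(\frac{w^r}{(1+t)^{r-1}}\right).$$

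Suppose that $x$ is falsely accepted. Choose $z_i\in T_i\setminus x$ for every $i$. Consider the sequences opened so far that have the form $(z_{i_1},\dots,z_{i_j})$, where the indices are distinct and each $T_{i_l}$ lies in the seed of the prefix of length $l-1$. The empty sequence qualifies. Take a longest one.

Suppose it had been closed by an object $y$. Being positive, $y$ contains some $T_i$. Since $y$ misses the sequence, $i\notin\{i_1,\dots,i_j\}$. Then $j<r$, and appending $z_i$ gives a longer qualifying sequence, a contradiction. So the sequence is open.

The accepted object $x$ misses this sequence, so its length is $r$. The seeds of its $r$ proper prefixes contain the $r$ real causes, one each.

Let $\Sigma$ be the set of open sequences of length $r$ missed by $x$. We have shown that $1\le|\Sigma|\le\theta$. If $t=0$, then $\theta=0$, so no false acceptance can occur. If $t\ge1$, give each $\sigma\in\Sigma$ the seeds of its proper prefixes and switch to Lemma 4, with $t-1$ in place of $t$. Some expert computes $f_T$ exactly, and $16\ln|\Sigma|\le t-1$. By (4), at most $t-1$ false acceptances and $2(16rw)^r/t^{r-1}$ false rejections follow. □

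**Theorem 1.** *For every $r\ge1$ there are $c,C>0$ with the following property. If $|M|\ge w$, $0<\alpha,\beta\le1/4$ and $1+\beta m\le cw$, then*

$$c\,\frac{w^r}{\alpha\,(1+\beta m)^{r-1}}\le k^*(\mathcal U(r,w))\le C\,\frac{w^r}{\alpha\,(1+\beta m)^{r-1}}.$$

*Proof.* For the upper bound, apply Lemmas 5 and 1 with $t=\lfloor b\rfloor$, and use $1+t\ge(1+b)/2$.

For the lower bound, take $c\le1/(32r^2)$ and put $d=\lfloor16rb\rfloor+1$, $q=\lfloor w/(rd)\rfloor$. Then

$$16rb<d\le16r(1+b),\qquad q\ge2,\qquad q\ge\frac{w}{2rd}.\tag{5}$$

Identify $M_0=[r]\times[d]\times[q]$ with a set of at most $w$ attributes. Let $f_u$ have the causes $T_i=\{(i,j,u(i,j)):j\in[d]\}$, and put

$$x^+=M_0,\qquad x^-=\emptyset,\qquad x(g,v)=M_0\setminus\{(i,g_i,v_i):i\in[r]\}.$$

The cause $T_i$ is absent from $x(g,v)$ exactly when $v_i=u(i,g_i)$. So this is an $(r,d,q)$-grid, and its tasks $(P_u,Q_u)$ belong to $\mathcal U(r,w)$. Lemma 2(a) and (5) give

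$$\alpha k\ge\frac{(q^r-1)\,d}{16r}\ge\frac{w^r}{32r\,(2r)^r\,d^{r-1}}=\Omega_r\!\left(\frac{w^r}{(1+b)^{r-1}}\right).\qquad\square$$

The causes in the lower bound have only $O_r(1+b)$ attributes, so the law holds even for causes this short. Also, Lemma 1 with $\alpha=\beta=1/4$ and $m=4t$ shows that the mistake bound of Lemma 5 has optimal order whenever $|M|\ge w$ and $1+t\le cw$.

Causes need not be combined by disjunction. For $\varphi:\{0,1\}^s\to\{0,1\}$ and $|M|=n$, let $\mathcal C(\varphi,n)$ consist of the tasks that are exact for some function

$$x\mapsto\varphi(\mathbf 1[T_1\subseteq x],\dots,\mathbf 1[T_s\subseteq x]).$$

Below, *monotone* means non-decreasing in each argument.

**Theorem 2.** *For every non-constant $\varphi$ there are $c,C>0$ such that the following holds whenever $1+b\le cn$. Write $k^*=k^*(\mathcal C(\varphi,n))$.*

*(a) Let $\varphi$ be monotone, and let $r$ be the largest number of zeros in a maximal element of $\varphi^{-1}(0)$. Then*

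$$c\,\frac{n^r}{(1+b)^{r-1}}\le\alpha k^*\le C\,\frac{n^r}{(1+b)^{r-1}}.$$

*(b) If $\varphi$ is not monotone, then*

$$c\,(1+b)\,2^{cn/(1+b)}\le\alpha k^*\le(1+b)\,2^{Cn/(1+b)}.$$

*Proof.* Put $t=\lfloor b\rfloor$.

(a) Encode $(T_1,\dots,T_s)$ as a subset of $U=[s]\times M$. The tuples that reject a given $x$ form a family closed under supersets. For a rejecting tuple, take a maximal zero of $\varphi$ above its vector of indicators. Keep one attribute of $T_i\setminus x$ for each zero coordinate $i$ of this maximal zero, and delete everything else. The result still rejects $x$, so the family is $r$-generated. Now (4), with $|\Sigma|=1$, and Lemma 1 give the upper bound.

For the lower bound, take a maximal zero with $r$ zero coordinates, and put $T_i=\emptyset$ at its other coordinates. On the remaining $r$ arguments $\varphi$ is the disjunction. So Theorem 1 applies with $w=n$.

(b) The upper bound is the usual counting argument. Put $R=2^{sn/(t+1)}$. Reject an object if and only if at least a fraction $1/R$ of the tuples consistent with the past reject it. A false acceptance leaves less than a fraction $1/R$ of these tuples, so $\mathrm{FA}\le t$. A false rejection leaves at most a fraction $1-1/R$, so

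$$\mathrm{FR}\le snR\le(1+b)\,2^{3sn/(1+b)}.$$

Apply Lemma 1.

For the lower bound, fix all arguments but one so that $\varphi$ becomes the negation of that argument. Reserve an attribute $*$ that none of our objects will have. The fixed values $1$ and $0$ are realised by the causes $\emptyset$ and $\{*\}$. On such objects the target rejects $x$ exactly when the remaining cause $B$ is contained in $x$.

Put $d=\lfloor16b\rfloor+1$ and $\ell=\lfloor(n-1)/(2d)\rfloor$. For $c\le1/64$ we have $\ell\ge1$ and $\ell\ge n/(128(1+b))$. Use the attributes $M_0=[d]\times[\ell]\times\{0,1\}$, and identify $[q]$ with $\{0,1\}^\ell$. For $u:[d]\to[q]$ take

$$B=\{(j,p,u(j)_p):j\in[d],\ p\in[\ell]\}.$$

Let $x(g,v)$ consist of the attributes $(g,p,v_p)$, $p\in[\ell]$, and all attributes of $M_0$ whose first coordinate is not $g$. With $x^+=\emptyset$ and $x^-=M_0$, this is a $(1,d,2^\ell)$-grid. Lemma 2(a) gives

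$$\alpha k\ge\frac{(2^\ell-1)\,d}{16}\ge\frac{(1+b)\,2^\ell}{64}.\qquad\square$$

Thus one inhibiting combination of attributes, as in "$T_1$ is present and $T_2$ is not", already makes the exchange exponentially expensive.

Finally, we allow wrong labels. For $|M|=n$, let $\mathcal N(r,n,\eta,\zeta)$ consist of the tasks such that $P(f_T=0)\le\eta$ and $Q(f_T=1)\le\zeta$ for some $T$ with $r$ causes. Accuracy is still measured against $P$ and $Q$.

**Theorem 3.** *For every $r\ge1$ there are $c,C>0$ with the following property. Let $k\ge1$, $1\le b\le cn$ and $\zeta\le c\beta$. A learner accurate on all of $\mathcal N(r,n,\eta,\zeta)$ exists if*

$$\eta+\frac bk\le c\,\alpha\left(\frac bn\right)^r,$$

*and does not exist if $\eta+b/k\ge C\alpha\,(b/n)^r$.*

*Proof.* Take $U=[r]\times M$, $N=rn$ and $|\Sigma|=1$, so that the experts are the functions $f_T$. Put

$$\tau=\frac b{24N},\qquad\gamma=\frac b{\alpha k\tau^r}.$$

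For $c\le1/(48(24r)^r)$, the assumptions give $\eta+b/k\le\alpha\tau^r/48$ and $\zeta\le\beta/48$. They also give $\tau,\gamma\le1/2$.

In both runs of Lemma 1, the true expert has $\mathbf E\,\mathrm{fr}\le2\eta k$ and $\mathbf E\,\mathrm{fa}\le2\zeta m$. By (3),

$$\mathbf E\,\mathrm{FA}+\gamma\tau^r\,\mathbf E\,\mathrm{FR}\le8\tau N+16\gamma\eta k+16\zeta m\le\frac b3+\frac b3+\frac b3=b.$$

Hence $\mathbf E\,\mathrm{FA}\le\beta m$ and $\mathbf E\,\mathrm{FR}\le\alpha k$, and the learner is accurate.

Conversely, let $\eta+b/k\ge C\alpha(b/n)^r$ with $C$ large. One of the two summands is at least half of the right side.

If it is $b/k$, then $\alpha k\le(2/C)\,n^r/b^{r-1}$. Theorem 1 with $w=n$ then excludes accuracy even on exact tasks.

If it is $\eta$, use the grid from the proof of Theorem 1 with $w=n$. By (5),

$$P^*(f_u=0)=4\alpha q^{-r}\le4\alpha\,(64r^2b/n)^r\le\eta .$$

So all tasks $(P^*,Q_u)$ belong to the family. Lemma 2(b) would give $b\ge d/(8r)>2b$, which is impossible. □

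**Remark on running time.** For fixed $r$, a prediction in Lemma 5 needs only $(2w)^{O(1+t)}$ operations besides reading the object. The preliminary stage is polynomial, and $|\Sigma|\le e^t$. It remains to estimate $W$ and $W^-$.

Each maximum over $S\supseteq X$ is attained with $|S\setminus X|\le r(t+1)$. Indeed, keep $X$ and one minimal rejecting subset of $S$ for each of the following rounds in which $S$ rejects: the past false acceptances and the current round. Deleting the other elements does not lower the weight.

Next, $\hat\lambda$ is non-increasing. So the contributions $a_j$ of the sets of size $j$ to $\|\lambda\|$ satisfy $(j+1)a_{j+1}\le2\tau Na_j$. Hence $a_{j+1}\le a_j/8$ for $j\ge t$, and the sets of size greater than $t+1$ contribute at most $1/56$ of each sum. Omit these sets and compare the resulting ratio $W^-/W$ with $3/8$. This is a valid rule in Lemma 4.

## Conclusions

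For a fixed number of causes and $1+\beta m\le cw$, we have determined up to constant factors how many examples make up for a shortage of counterexamples. The two standard filters can need a number of counterexamples linear in the number of attributes, however many examples there are. For $r\ge2$ causes and exact data, the best method can instead halve the number of counterexamples at the price of a factor of about $2^{r-1}$ in the number of examples.

The closest earlier results concern the two ends of this trade-off. Pitt and Valiant [14] learn $r$-term DNF through $r$-CNF, which needs no counterexamples. Kivinen [10] bounds the sample size of positive-only learning for general classes. Mansouri and Ben-David [13] bound the two sample sizes separately for learning from positive and unlabelled data. Measuring complexity by the size of an object goes back to Blum [2], and Boolean combinations of terms were studied by Blum and Singh [3].

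Trade-offs between the two kinds of online mistakes were studied by Helmbold, Littlestone and Long [8]. Recently Balcan, Blum, Fragkia, Li and Sharma [1] characterised such trade-offs by mistake trees and computed them for several classes. Their general counting bound, like the one in Theorem 2(b), is exponential in $n/(t+1)$ for our class. To our knowledge, the polynomial law of Lemma 5 and Theorem 1 is new.

The multiplicative updates in Lemma 4 are those of the weighted majority algorithm [12]. The use of the Bernoulli measure of a family closed under subsets was suggested by the proof of the hypergraph container lemma by Campos and Samotij [4]. Their algorithm may ask whether a chosen element belongs to the unknown set. A learner sees only labels of objects that it did not choose, and Lemma 3 is the step that makes the measure useful in this setting.

We have not determined the best dependence of the constants on $r$. We also do not know whether the optimal trade-off for two causes can be attained in polynomial time.
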